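\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate,algorithm}
\usepackage[textwidth=14cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\grad}{\operatorname{grad}}

\title{Accelerating Alternating Projections on Analytic Manifolds Without Nontangentiality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating projections on two manifolds, and their variant based on tangent spaces, converge linearly near a nontangential intersection point. Near a tangential point, the classical method can converge like an arbitrarily small negative power of the iteration count. We show that this slowdown can be avoided for every pair of real analytic manifolds, whatever their order of contact and however singular their intersection. We give a randomized extrapolation method that accesses the manifolds only through alternating projection steps. In exact arithmetic, with suitable parameters and with any prescribed probability less than one, it comes within $\epsilon$ of the intersection after $O(\log^2(1/\epsilon))$ projections, uniformly over the starting points near a given intersection point. For each fixed starting point the convergence is eventually R-quadratic. Near each point of an open dense subset of the intersection, which contains all nontangential points, the limit is exactly the optimal solution. The constants and the suitable parameters depend on the manifolds and are not explicit. We also prove that no such rates are possible for general $C^\infty$ manifolds.
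\end{abstract}

\noindent
AMS subject classifications. 65K10, 65H20, 32B20, 41A65.

\section{Introduction}

Let $\M_1$ and $\M_2$ be two embedded manifolds in a Euclidean space $\mathcal K=\R^N$, and let $\M=\M_1\cap\M_2$. We write $\pi_1,\pi_2$ and $\pi$ for the nearest point maps onto these three sets. Given a point $A$, the task is to find a point of $\M$ near $A$, and if possible the optimal solution $\pi(A)$, when only $\pi_1$ and $\pi_2$ can be evaluated. Structured low rank approximation is a typical case. There $\M_1$ consists of the matrices of a fixed rank, and $\M_2$ is a linear space of Toeplitz, Hankel or pure quaternion matrices.

The alternating projection method iterates the map $\Pi=\pi_1\circ\pi_2$. For two subspaces it converges to $\pi(A)$, by a theorem of von Neumann \cite{vN}. Lewis and Malick \cite{LM} obtained local linear convergence for transversal manifolds. Andersson and Carlsson \cite{AC} weakened transversality to nontangentiality and proved that the limit is close to $\pi(A)$. Song and Ng \cite{SN}, whose paper is our starting point, kept both conclusions while making each step cheaper by means of tangent spaces. Other work treats inexact projections \cite{Bud}, quadratically convergent Newton-type schemes \cite{SS}, the smoothness of the limit map \cite{CHH} and polynomial acceleration \cite{ZC}. All of these results assume, in some form, that the two sets meet at a positive angle.

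Much less is known when the angle is zero. For semialgebraic sets, alternating projections started near the intersection still approach it \cite{DIL}. For subanalytic sets under a regularity assumption that holds for manifolds, they converge at a rate $O(k^{-\rho})$ for some $\rho>0$ \cite{Noll,NR}. The exponent can be arbitrarily small, even for Toeplitz matrices (Section~\ref{sec:toep}). In smooth optimization, Davis, Drusvyatskiy and Jiang \cite{DDJ} overcame the first level of such degeneracy. Under fourth-order growth and a constant rank condition, they reach accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ gradient steps. For manifolds, fourth-order growth corresponds to contact of order two.

The main aim of this paper is to remove the angle condition altogether for real analytic manifolds. Let $A_0$ be any point of $\M$. We do not assume that $\M$ is a manifold. We give a randomized method with two parameters. If they are suitably chosen and $A$ is near $A_0$, then the following hold in exact arithmetic with probability at least $1-\delta$ (Theorem~\ref{thm:main}).
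\begin{itemize}
\item The method comes within $\epsilon$ of $\M$ after $O(\log^2(1/\epsilon))$ evaluations of $\Pi$, with a constant independent of $A$.
\item It converges to a point of $\M$ and comes within $\epsilon$ of this limit after $O(\log\log(1/\epsilon))$ evaluations, with constants depending on $A$ and on the random choice.
\item If $A_0$ belongs to a certain open dense subset of $\M$, which contains every nontangential point, then the limit is exactly $\pi(A)$. The uniform bound then holds for the distance to $\pi(A)$.
\end{itemize}
Apart from evaluating $\Pi$, the work consists essentially of solving $N\times N$ linear systems and interpolating polynomials in one variable. The constants depend on the manifolds, hence on $N$, and we do not estimate them. Analyticity cannot be weakened to $C^\infty$ smoothness (Proposition~\ref{prop:smooth}).

Several ingredients are classical. We follow a curve of anchored fixed points, as introduced for nonexpansive maps by Browder \cite{Bro} and Halpern \cite{Hal}. A random perturbation makes the curve smooth, as in the homotopies of Chow, Mallet-Paret and Yorke \cite{CMY}. Predictors of high order, with step lengths read off from their coefficients, appear in \cite{Coc,JZ}. Our final phase is a version of the power series method of Morgan, Sommese and Wampler \cite{MSW} for singular endpoints, which applies once a path has been followed close enough to its end. What we add is an analysis of the whole computation at an arbitrary intersection point. The curve may bend sharply and pass very close to other branches, at scales that depend on $A$. We show that a logarithmic number of steps nevertheless suffices, uniformly in $A$, and we identify the limit. The step count is inspired by the logarithmic bounds for analytic charts due to Yomdin \cite{Yom} and by the use of preparation theorems in \cite{CPW}.

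Section~\ref{sec:method} presents the method and Section~\ref{sec:conv} proves its convergence. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:clu} contains concluding remarks.

\section{The Proposed Projection Method}\label{sec:method}

\subsection{Preliminaries}

In Sections \ref{sec:method} and \ref{sec:conv}, $\M_1$ and $\M_2$ are real analytic. We write $\|\cdot\|$ for the Euclidean norm, $T_{\M_j}(Y)$ for the tangent space at $Y$, and $P_T$ for the orthogonal projector onto a subspace $T$. The following fact is \cite[Proposition 2.3]{AC} combined with the analytic implicit function theorem.

\begin{proposition}\label{prop:proj}
Near a point $A_0$ of a real analytic manifold, the nearest point map is single-valued and analytic. Its derivative at $A_0$ is the orthogonal projector onto the tangent space. If $X$ and a point $Y$ of the manifold are both near $A_0$, then $Y$ is the nearest point to $X$ if and only if $X-Y$ is normal to the manifold at $Y$.
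\end{proposition}

By \emph{subanalytic} we always mean globally subanalytic. This class contains the semialgebraic sets and the graphs, over closed balls, of functions analytic near those balls. It is closed under Boolean operations, products and coordinate projections, and hence under definitions involving quantifiers and suprema. A subanalytic family is the family of fibres of a subanalytic set. We use five known facts. For the first three see \cite{vdDM}.
\begin{enumerate}[(S1)]
\item If $v$ lies in the closure of a subanalytic set $E$, there is an analytic curve $\gamma$ with $\gamma(0)=v$ and $\gamma(t)\in E$ for small $t>0$.
\item A bounded subanalytic function of $t>0$ is, for small $t$, a convergent power series in $t^{1/q}$ for some positive integer $q$.
\item The members of a subanalytic family have a bounded number of connected components, each of them subanalytic. A subanalytic set with finite fibres under a coordinate projection is a finite union of graphs of subanalytic maps.
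\item For a subanalytic family of subsets of the unit ball of $\R^N$, there is $C$ such that a member containing no ball of radius $t$ has volume at most $Ct$. Indeed, such a member lies within distance $t$ of its boundary, which can be covered by $O(t^{1-N})$ balls of radius $t\le1$ \cite[Chapter 5]{YC}.
\item (Preparation theorem \cite{LR,Par}.) Let $\varphi(v,u)$ be a subanalytic function, with $u\in\R$. Its domain splits into finitely many subanalytic pieces. On each piece, either the nonempty fibres over $v$ are points, or they are open intervals and
\[
\varphi=b_0(v)|u-\theta(v)|^{q_0}\,U(\psi(v,u)),\qquad
\psi=\big(b_l(v)|u-\theta(v)|^{q_l}\big)_{l=1}^{m}.
\]
Here the centre $\theta(v)$ lies outside the fibre, the $q_l$ are rational, $\psi$ is bounded, and $U$ is analytic and nowhere zero near the closure of the range of $\psi$.
\end{enumerate}

\subsection{The Anchored Alternating Projection Method}

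For $Y\in\M_2$ near $\M$, put $f(Y)=\frac12\|Y-\pi_1(Y)\|^2$. The gradient of $f$ on $\M_2$ is $\grad f(Y)=P_{T_{\M_2}(Y)}(Y-\pi_1(Y))$. For an anchor $a\in\mathcal K$ and a weight $\lambda\in[0,1]$, consider the equation
\begin{equation}\label{eq:anch}
X=\lambda a+(1-\lambda)\Pi(X).
\end{equation}
If $X$ is a solution and $Y=\pi_2(X)$, then $X-Y=\lambda(a-Y)+(1-\lambda)(\pi_1(Y)-Y)$ is normal to $\M_2$ at $Y$. Hence
\begin{equation}\label{eq:crit}
(1-\lambda)\grad f(Y)=\lambda P_{T_{\M_2}(Y)}(a-Y).
\end{equation}

A point $A_0\in\M$ is \emph{nontangential} if $\M$ is a manifold near $A_0$ and $T_\M(A_0)=T_{\M_1}(A_0)\cap T_{\M_2}(A_0)$. This is the tangent space form of the positive angle condition of \cite{AC,SN}. To identify the limit of our method we need much less. We call $A_0$ \emph{regular} if $\M$ is an analytic manifold near $A_0$ and, for every $Y\in\M$ near $A_0$,
\begin{equation}\label{eq:thom}
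\M_2\ni Y_j\to Y,\quad t_j\in\R,\quad t_j\grad f(Y_j)\to V
\quad\Longrightarrow\quad V\perp T_\M(Y).
\end{equation}

\begin{proposition}\label{prop:reg}
The regular points form an open dense subset of $\M$. Every isolated point and every nontangential point is regular.
\end{proposition}

\begin{proof}
Openness and the case of isolated points are immediate. Condition \eqref{eq:thom} is Thom's $a_f$ condition. By the existence of Thom stratifications \cite{Hir,KP}, the zero set $\M$ of $f$ has locally a finite partition into subanalytic analytic manifolds, along each of which \eqref{eq:thom} holds with the tangent space of that manifold. The points having a neighbourhood that meets only one of these manifolds are dense in $\M$, and they are regular.

Let $A_0$ be nontangential. Among the local defining equations of $\M_1$ and $\M_2$, choose a maximal set with independent gradients at $A_0$. It defines an analytic manifold that contains $\M$ and has the same dimension, so $\M$ is analytic near $A_0$. Nearby points of $\M$ are also nontangential. For $Y_j$ as in \eqref{eq:thom}, put $W=\pi(Y_j)$ and $E=Y_j-W$, and let $P_1,P_2$ be the tangent projectors of $\M_1,\M_2$ at $W$. Then
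\[
\grad f(Y_j)=QE+O(\|E\|^2),\qquad Q=P_2(I-P_1)P_2 .
\]
The operator $Q$ is symmetric and its kernel within $T_{\M_2}(W)$ is $T_\M(W)$. Also $P_2E\perp T_\M(W)$ and $P_2E=E+O(\|E\|^2)$. Thus $QE\perp T_\M(W)$ and $\|E\|=O(\|QE\|)$, which gives \eqref{eq:thom}.
\end{proof}

\subsection{Projections Based on Extrapolation}

The method has two parameters, a radius $r>0$ and a positive integer $K$. Draw $\Xi$ uniformly from the ball $\|\Xi\|\le r$, and for $z=(X,\lambda)\in\R^{N+1}$ set
\[
H(z)=X-(1-\lambda)\Pi(X)-\lambda(A+\lambda\Xi).
\]
The zeros of $H$ solve \eqref{eq:anch} with the anchor $A+\lambda\Xi$, which tends to $A$ as $\lambda\to0$. We follow them from $z_0=(A+\Xi,1)$.

For an $N\times(N+1)$ matrix $J$, let $c_i(J)$ be the determinant of $J$ with the coordinate row $e_i^T$ appended as the last row. The vector $c(J)$ lies in the kernel of $J$, and its length is the product of the singular values of $J$. We write $c(z)$ for $c(DH(z))$. We also use the norm $\|(X,\mu)\|_\lambda=\|X\|+|\mu|/\lambda$. A point $z=(X,\lambda)$ is \emph{admissible} if
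\[
\|X-A\|\le6r,\qquad 0<\lambda\le2,\qquad \|H(z)\|\le\lambda^2 .
\]
The method is built from three operations.

\medskip\noindent
\textbf{Newton step in chart $i$.} At a point $w$, let $\tau=\|H(w)\|$. If $\tau=0$, do nothing. Otherwise keep $w_i$ fixed and take a Newton step for $H=0$ in the other $N$ coordinates, using the matrix with columns $(H(w+\tau e_l)-H(w))/\tau$, $l\ne i$. This costs at most $N+1$ evaluations of $\Pi$.

\medskip\noindent
\textbf{Long step number $k$,} from $z_k=(X_k,\lambda_k)$. Put $d=2K(k+1)$ and $\eta=2^{-d}$.
\begin{enumerate}[(a)]
\item Let $J$ be the forward difference Jacobian of $H$ at $z_k$ with increment $\eta$. Choose $i$ maximizing $|c_i(J)|$, and put $\kappa=-\operatorname{sign}c_i(J)$.
\item For $j=0,\dots,d$, obtain $w_j$ by $\lceil2\log_2(10d/\max\{j,1\})\rceil$ Newton steps in chart $i$. Start from $z_k$ if $j=0$, from $w_0+\kappa\eta e_i$ if $j=1$, and from $\sum_{l=1}^j(-1)^{l-1}\binom jl w_{j-l}$ if $j\ge2$. The $i$th coordinate of $w_j$ is then $(z_k)_i+\kappa j\eta$.
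\item Let $p(s)=\sum_{j=0}^dp_js^j$ satisfy $p(j\eta)=w_j$ for all $j$. Let $h$ be the largest integer power of two such that
\begin{equation}\label{eq:h}
\sum_{j=1}^d\|p_j\|_{\lambda_k}(8h)^j\le r,
\end{equation}
and set $z_{k+1}=p(h)$.
\end{enumerate}

\noindent
\textbf{Jump with parameter $q$,} from $(X,\lambda)$. Put $m=Kq$, $t=\lambda^{1/q}$ and $t_j=t(1+j\lambda^K)$ for $j=0,\dots,m$. From each $(X,t_j^q)$ take $\lceil2\log_2(12m)\rceil$ Newton steps in chart $N+1$, obtaining $(X^{(j)},t_j^q)$. Let $X^+$ be the value at $t^2$ of the polynomial of degree at most $m$ that takes the values $X^{(j)}$ at the $t_j$. The result is $(X^+,\lambda^2)$. It is \emph{accepted} if it is admissible and $\|X^+-X\|\le\sqrt t$. The jump is rejected at once if it meets a singular matrix or calls for $\Pi$ at a point farther than $6r$ from $A$.

\begin{algorithm}[h]
\caption{Extrapolated Alternating Projection Method}\label{alg}
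\textbf{Input:} a point $A$, a radius $r$ and an integer $K$.\\
1: Draw $\Xi$ and set $z_0=(A+\Xi,1)$;\\
2: \textbf{for} $k=0,1,2,\dots$\\
3: \quad record $z_k$, set $z=z_k$, and let $q$ be the largest integer with $2^{q-1}\mid k+1$;\\
4: \quad \textbf{if} $\lambda_k\le1/4$: while the jump from $z$ with parameter $q$ is accepted,\\
\phantom{4:} \qquad replace $z$ by its result and record $z$;\\
5: \quad compute $z_{k+1}$ from $z_k$ by long step number $k$;\\
6: \textbf{end}\\
\textbf{Output:} after $n$ evaluations of $\Pi$, the component $\widehat X_n\in\mathcal K$ of a recorded point with the smallest $\lambda$.
\end{algorithm}

Since $\sum_{j=1}^d\log(d/j)\le d$, a long step uses $O(d)$ Newton steps. It therefore needs $O(Nd)$ evaluations of $\Pi$, and its linear systems and interpolation take $O(N^3d+Nd^2)$ arithmetic operations. Note that the jumps do not affect the sequence $z_k$.

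\section{The Convergence Analysis}\label{sec:conv}

Translate the coordinates so that $A_0=0$. Fix $R\in(0,1]$ so small that Proposition~\ref{prop:proj} applies to all projections occurring for $\|X\|\le R$, and that $\Pi$ extends holomorphically to a neighbourhood of the closed ball of radius $R$ in $\mathbb C^N$. If $A_0$ is regular, we also require \eqref{eq:thom}, and Proposition~\ref{prop:proj} for $\M$, to hold near the closed real ball.

The first lemma confines the solutions of \eqref{eq:anch}. It adapts a curve selection argument of Milnor \cite[\S3]{Mil}.

\begin{lemma}\label{lem:loc}
After decreasing $R$, the following hold for $\|X\|\le R$.
\begin{enumerate}[(i)]
\item If $X$ solves \eqref{eq:anch} with $0<\lambda\le1$, then $\|X\|\le2\|a\|$.
\item $\Pi(X)=X$ if and only if $X\in\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=\pi_2(X)$. Suppose that solutions with $0<\lambda\le1$ and $\|Y\|>\frac32\|a\|$ exist with $X$ arbitrarily near $0$. By (S1) there is an analytic curve $(X,\lambda,a)(t)$ with $X(0)=0$ that consists of such solutions for small $t>0$. Then $Y(t)$ is a nonzero analytic curve in $\M_2$ with $Y(0)=0$, so the angle between $Y(t)$ and $Y'(t)$ tends to zero. By \eqref{eq:crit}, for small $t>0$,
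\[
(1-\lambda)\frac{d}{dt}f(Y)=\lambda\langle a-Y,Y'\rangle<0 .
\]
But $f(Y(t))$ is analytic, nonnegative and zero at $t=0$, so it is nondecreasing for small $t>0$. This is a contradiction. Thus $\|Y\|\le\frac32\|a\|$ if $R$ is small. By Proposition~\ref{prop:proj} we may also assume $\|\pi_1(Y)\|\le\frac43\|Y\|$. Now (i) follows from \eqref{eq:anch}.

If $\Pi(X)=X$, then $\grad f(Y)=0$ by \eqref{eq:crit}. So $f(Y)$ is constant along any analytic curve of fixed points. By (S1), all fixed points near $0$ have $f(Y)=0$. Then $Y\in\M$ and $X=\pi_1(Y)=Y$. The converse in (ii) is clear.
\end{proof}

From now on $0<r\le R/8$, $\delta\in(0,1)$ and $\|A\|,\|\Xi\|\le r$. Up to the end of Lemma~\ref{lem:count}, the letter $C$ denotes positive constants that may depend on $\M_1,\M_2,A_0,r$ and $\delta$, but not on $A$, $\Xi$, $k$ or $K$. Its value may change from line to line.

\begin{lemma}\label{lem:holder}
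There are $C,\gamma>0$, independent of $A$ and $\Xi$, such that every admissible $(X,\lambda)$ satisfies $\dist(X,\M)\le C\lambda^\gamma$. If $A_0$ is regular, then also $\|X-\pi(A)\|\le C\lambda^\gamma$.
\end{lemma}

\begin{proof}
An admissible point solves \eqref{eq:anch} with
\begin{equation}\label{eq:a}
a=A+\lambda\Xi+H(X,\lambda)/\lambda,\qquad \|a-A\|\le2\lambda .
\end{equation}
Take points $(X_j,\lambda_j)$, admissible for data $(A_j,\Xi_j)$, with $\lambda_j\to0$, $X_j\to X$ and $A_j\to A$. Then $\Pi(X)=X$, so $X\in\M$ and $Y_j=\pi_2(X_j)\to X$. By \eqref{eq:crit},
\[
\frac{1-\lambda_j}{\lambda_j}\grad f(Y_j)\to P_{T_{\M_2}(X)}(A-X).
\]
If $A_0$ is regular, then \eqref{eq:thom} and $T_\M(X)\subseteq T_{\M_2}(X)$ give $A-X\perp T_\M(X)$. Hence $X=\pi(A)$.

Let $\omega(t)$ be the supremum of the distance from $X$ to $\{W\in\M:\|W\|\le R\}$, over all data and all admissible points with $\lambda\le t$. In the regular case use $\|X-\pi(A)\|$ instead. The function $\omega$ is bounded and subanalytic. By compactness and the preceding paragraph it tends to zero with $t$. Now apply (S2).
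\end{proof}

It remains to show that $\lambda$ decreases quickly. Let $\sigma(z)$ be the smallest of the $N$ singular values of $DH(z)$. The next lemma is a quantitative form of Sard's theorem, in the spirit of \cite{YC}.

\begin{lemma}\label{lem:sard}
There is $L$, independent of $A$ and $K$, such that for each $A$, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\|H(z)\|+\sigma(z)\ge(\lambda/4)^L\qquad\text{whenever }\|X\|\le R,\ 0<\lambda\le2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $E(A,t,\tau)$ be the set of $\Xi$ with $\|\Xi\|\le r$ for which $\|H(z)\|+\sigma(z)\le\tau$ at some $z$ with $\|X\|\le R$ and $t\le\lambda\le2$. These sets form a subanalytic family. We can write $H=\lambda^2(\Phi-\Xi)$ with $\Phi$ independent of $\Xi$, and $DH=\lambda^2D\Phi$ at the zeros of $H$. Thus $E(A,t,0)$ consists of critical values of $\Phi$. It has measure zero by Sard's theorem.

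Let $\tau(t)$ be the supremum of the $\tau\in[0,1]$ such that no set $E(A,t,\tau)$ with $\|A\|\le r$ contains a ball of radius $t$. We claim that $\tau(t)>0$. Otherwise there are $A_j$ and balls of radius $t$ in $E(A_j,t,1/j)$. Pass to a subsequence along which $A_j\to A$ and the centres converge. By compactness the open limiting ball lies in $E(A,t,0)$, which is impossible. Hence (S2) gives $\tau(t)>t^{L_0}$ for some $L_0>0$ and all small $t$.

Put $t_j=2^{-j}t_0$. By (S4), the union of the sets $E(A,t_j,t_j^{L_0})$, $j\ge0$, has probability at most $\delta$ if $t_0<1$ is small enough, uniformly in $A$. Let $\Xi$ lie outside this union. Given $\lambda\in(0,2]$, the first $t_j\le\lambda$ satisfies $t_j\ge t_0\lambda/2$. So the left side of \eqref{eq:good} exceeds $(t_0\lambda/2)^{L_0}$. Since $\lambda/4\le1/2$, a large $L$ gives \eqref{eq:good}.
\end{proof}

In the remaining lemmas we assume \eqref{eq:good}. Then
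\[
Z=\{(X,\lambda):H(X,\lambda)=0,\ \|X\|<R,\ 0<\lambda<2\}
\]
is a one-dimensional analytic manifold, on which $\|c(z)\|\ge(\lambda/4)^{NL}$. Orient it by the tangent field $-c$. Let $\Gamma$ be the part of $Z$ traced from $z_0$ in the positive direction.

\begin{lemma}\label{lem:curve}
The curve $\Gamma$ is a simple arc on which $\|X\|\le4r$ and $\lambda\le1$, and along which $\lambda\to0$. For small $\lambda$ it is a graph $X=x(\lambda)$, and $t\mapsto x(t^{q})$ extends analytically to $t=0$ for some positive integer $q$. On this graph, $\|x'(\lambda)\|\le1/\lambda$ and $|c_{N+1}|\ge\lambda^{2NL+2}$ for small $\lambda$.
\end{lemma}

\begin{proof}
The only zero with $\lambda=1$ is $z_0$, and $c_{N+1}(z_0)=1$. So $\lambda$ is strictly decreasing as the curve passes through $z_0$, and $\Gamma$ cannot return to $\lambda=1$ from below. In particular it is not a loop. Lemma~\ref{lem:loc} gives $\|X\|\le4r$ on $\Gamma$. Since $Z$ is a closed submanifold of the open region defining it, $\Gamma$ eventually leaves every compact subset of that region. Therefore $\lambda\to0$.

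By (S3), $\Gamma$ is subanalytic, and its subset where $c_{N+1}=0$ has finitely many components. On each of them $\lambda$ is constant. So the end of $\Gamma$ is a graph over $\lambda$, and (S2) gives $q$ and the bound on $x'$. The last claim follows from $|c_{N+1}|=\|c\|/\sqrt{1+\|x'\|^2}$.
\end{proof}

We record the standard estimates for Newton's method and for interpolation in the form needed below.

\begin{lemma}\label{lem:newton}
There is $C_0$, independent of $A$ and $\Xi$, with the following property. Let $w=(X,\lambda)$ satisfy $\|X\|\le7r$, $|\lambda|\le2$ and $|c_i(w)|\ge\beta$, where $0<\beta\le1$.
\begin{enumerate}[(i)]
\item If $\|H(w)\|\le(\beta/C_0)^2$, there is exactly one zero $w^*$ of $H$ with $w_i^*=w_i$ and $\|w^*-w\|\le\beta/C_0$. It satisfies $\|w^*-w\|\le C_0\|H(w)\|/\beta$ and $c_i(w^*)\ne0$.
\item Let $H(w)=0$. If $u_i=w_i$ and $e=\|u-w\|\le\beta/C_0$, a Newton step in chart $i$ from $u$ ends within $C_0e^2/\beta$ of $w$. The zeros near $w$ are parametrized by their $i$th coordinate. This parametrization is holomorphic on the disc of radius $(\beta/C_0)^2$ about $w_i$, with derivative of norm at most $C_0/\beta$.
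\end{enumerate}
\end{lemma}

\begin{proof}
The first two derivatives of $H$ are bounded on a fixed complex neighbourhood of the region considered. Let $J$ be $DH(w)$ without its $i$th column. Cramer's rule gives $\|J^{-1}\|\le C/\beta$. Consider the map that subtracts $J^{-1}H(u)$ from the coordinates of $u$ other than the $i$th. For large $C_0$ and each fixed $u_i$, it contracts by a factor $1/2$ within complex distance $2\beta/C_0$ of $w$. The contraction principle, with $u_i$ as a parameter, gives (i) and the parametrization. In a Newton step we have $\tau\le Ce$, so the difference matrix is within $Ce$ of $J$. Taylor's formula then gives the quadratic estimate.
\end{proof}

\begin{lemma}\label{lem:interp}
The following hold for vector-valued functions, in any norm.
\begin{enumerate}[(i)]
\item Let $g$ be holomorphic and bounded by $B$ on $|s|\le\rho$. Its interpolating polynomial at $d+1$ nodes in $|s|\le\rho/8$ differs from $g$ by at most $2^{-d}B$ on $|s|\le\rho/4$.
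\item Let $d\ge9$ and $d\eta\le1$. A polynomial of degree at most $d$ that is bounded by $B$ at $0,\eta,\dots,d\eta$ is bounded by $B\eta^{-d}$ on $|s|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Hermite's contour formula bounds the error in (i) by $\frac43(\frac37)^{d+1}B$. In (ii), the moduli of the Lagrange basis polynomials sum to at most $(2/\eta)^d\sum_j\frac1{j!(d-j)!}=(4/\eta)^d/d!\le\eta^{-d}$.
\end{proof}

Lemma~\ref{lem:newton} only provides discs whose radius is a power of $\lambda$, and steps of that length would be far too short. The next lemma provides much larger discs away from a bounded number of coordinate values.

\begin{lemma}\label{lem:prep}
There is $D\ge1$, independent of $A$ and $\Xi$, and for each $(A,\Xi)$ a set $S\subset\R$ of at most $D$ points, such that the following hold for every $i$.
\begin{enumerate}[(i)]
\item For each $u\in\R$, at most $D$ points $z\in Z$ have $z_i=u$ and $c_i(z)\ne0$.
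\item Let $z=(X,\lambda)\in Z$ with $c_i(z)\ne0$ and $z_i\notin S$. The local parametrization $\zeta$ of $Z$ by its $i$th coordinate extends holomorphically to the closed disc about $z_i$ of radius $\min\{1,\dist(z_i,S)\}/D$. On this disc $\|\zeta-z\|_\lambda\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v=(A,\Xi)$. The set of pairs $(v,z)$ with $z\in Z$ and $c_i(z)\ne0$ is subanalytic. Its fibres over $(v,z_i)$ are discrete by the implicit function theorem. So (S3) gives (i), and shows that this set is a finite union of graphs over $(v,u)$, where $u=z_i$. Apply (S5) to every coordinate function $\varphi$ of each graph, for every $i$. For given $v$, let $S$ consist of all the resulting one-point fibres, interval endpoints and centres. Its size is bounded.

If $u_0=z_i\notin S$, one of the graphs is analytic near $u_0$ and passes through $z$, so it agrees there with $\zeta$. For each of its coordinates, put $y=(u-\theta)/(u_0-\theta)$ and $\psi=\psi(v,u_0)$. Then near $u_0$,
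\[
\varphi(v,u)=\varphi(v,u_0)\,y^{q_0}\,\frac{U(\psi_1y^{q_1},\dots,\psi_my^{q_m})}{U(\psi)} .
\]
Only finitely many functions $U$ and exponents occur. Each $U$ is bounded away from zero on the compact closure of the range of $\psi$, and is holomorphic on a fixed complex neighbourhood of it. So for large $D$ the right side is holomorphic on $|y-1|\le1/D$, where it differs from $\varphi(v,u_0)$ by at most $C|\varphi(v,u_0)||y-1|$. Since $|u_0-\theta|\ge\dist(u_0,S)$, enlarging $D$ gives (ii).
\end{proof}

We can now show that the long steps stay on $\Gamma$ and make rapid progress.

\begin{lemma}\label{lem:count}
There is $K_0$, independent of $A$ and $\Xi$, such that the following hold for $K\ge K_0$. All long steps are well defined and all $z_k$ are admissible. There are points $z_k^*=(X_k^*,\lambda_k^*)$, in increasing order along $\Gamma$, with
\begin{equation}\label{eq:inv}
\lambda_k^*\ge2^{-k},\qquad \|z_k-z_k^*\|\le\eta_k^{1/4},\qquad\text{where }\eta_k=4^{-K(k+1)} .
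\end{equation}
Moreover, $\min_{j<k}\lambda_j\le8e^{-k/C}$ for all $k\ge1$, and $\lambda_k\to0$.
\end{lemma}

\begin{proof}
We prove \eqref{eq:inv} by induction, starting with $z_0^*=z_0$. Assume it for $k$, and put $\nu=\lambda_k^*/4$ and $\eta=\eta_k$. Then
\[
\nu\le1/4,\qquad \eta\le\nu^K,\qquad d\eta\le\eta^{1/2}.
\]
So every constant can be absorbed into a factor $\nu^{-C}$, and for large $K$ any fixed positive power of $\eta$ is smaller than $\nu^C$. We use this finitely many times, with constants independent of $k$, and this determines $K_0$. In particular $\lambda_k$ is within one percent of $\lambda_k^*$, and $z_k$ is admissible.

\emph{Step 1: the nodes.} We have $\|c(z_k^*)\|\ge\nu^{NL}$ and $\|c(J)-c(z_k^*)\|\le C\eta^{1/4}$. Hence the chosen index satisfies $|c_i(z_k^*)|\ge\nu^C$, and $\kappa=-\operatorname{sign}c_i(z_k^*)$. Put $u_k=(z_k)_i$, and parametrize $Z$ near $z_k^*$ by $\zeta(s)$ with $\zeta_i(s)=u_k+\kappa s$. By Lemma~\ref{lem:newton}(ii), $z_k^*=\zeta(s^*)$ with $|s^*|\le\eta^{1/4}$, and
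\begin{equation}\label{eq:disc}
\zeta\text{ is holomorphic and }\|\zeta(s)-\zeta(0)\|_{\lambda_k}\le1\quad\text{on }|s|\le\rho
\end{equation}
for $\rho=\nu^C$. On this disc $\|\zeta'\|\le\nu^{-C}$. By Lemma~\ref{lem:prep} at the point $\zeta(0)$, \eqref{eq:disc} also holds for
\[
\rho=\max\big\{\nu^C,\ \min\{1,\dist(u_k,S)\}/D\big\}.
\]
We use this value of $\rho$ from now on. We claim that
\begin{equation}\label{eq:nodes}
\|w_j-\zeta(j\eta)\|\le\eta^{2d},\qquad j=0,\dots,d .
\end{equation}
For $j=0,1$, the starting point of the Newton steps is within $\nu^{-C}\eta^{1/4}\le\eta^{1/5}$ of $\zeta(j\eta)$. For $j\ge2$, assume \eqref{eq:nodes} for the earlier nodes. The starting error is then at most $2^j\eta^{2d}$ plus the norm of the $j$th forward difference of $\zeta$ at $0$ with spacing $\eta$. By Cauchy's estimate it is at most
\[
2^j\eta^{2d}+2(2d\eta/\rho)^j\le\eta^{j/5}.
\]
At all the points $\zeta(j\eta)$ we have $|c_i|\ge\nu^C$. So by Lemma~\ref{lem:newton}(ii), each Newton step replaces an error $e\le\eta^{1/5}$ by one of at most $e^{3/2}$. Since $(3/2)^2>2$, the prescribed number of steps multiplies the exponent by at least $10d/\max\{j,1\}$. This proves \eqref{eq:nodes}.

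\emph{Step 2: the step length.} By \eqref{eq:nodes} and Lemma~\ref{lem:interp}(ii), on the unit disc $p$ is within $\eta^d$ of the interpolating polynomial of $\zeta$. Apply Lemma~\ref{lem:interp}(i) to $\zeta-\zeta(0)$. This gives $\|p(s)-\zeta(0)\|_{\lambda_k}\le2$ on $|s|\le\rho/4$, and therefore $\|p_j\|_{\lambda_k}\le2(4/\rho)^j$ for $j\ge1$. So \eqref{eq:h} holds for every $h\le r\rho/128$, and the chosen step satisfies
\begin{equation}\label{eq:hlow}
h\ge r\rho/256\ge\nu^C .
\end{equation}
The $i$th coordinate of $p(s)$ is $u_k+\kappa s$, so \eqref{eq:h} also forces $8h\le2r<1$.

\emph{Step 3: the step stays on $\Gamma$.} By \eqref{eq:h}, for complex $|s|\le8h$ the first component of $p(s)$ has norm at most $6r$, and its last coordinate is within $\lambda_k^*/4$ of $\lambda_k^*$. Thus $g=H\circ p$ is holomorphic and bounded by $C$ on this disc. The nodes lie in $|s|\le h$, and $\|g(j\eta)\|\le C\eta^{2d}$ by \eqref{eq:nodes}. Both parts of Lemma~\ref{lem:interp} together give $\|g\|\le C\eta$ on $|s|\le2h$. By Cauchy's estimate and \eqref{eq:hlow},
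\[
\|g'(s)\|\le\nu^{-C}\eta,\qquad\|p'(s)\|\le\nu^{-C}\qquad(|s|\le h).
\]
Let $s\in[-h,h]$. Since $g(s)$ is so small, \eqref{eq:good} gives $\sigma(p(s))\ge\nu^C$. As $g'=DH(p)p'$, the vector $p'(s)$ is within $1/2$ of the kernel of $DH(p(s))$. This kernel therefore contains a vector of length at most $\nu^{-C}$ whose $i$th coordinate has modulus at least $1/2$. The kernel is spanned by $c(p(s))$, and $\|c(p(s))\|\ge\sigma(p(s))^N$. Hence $|c_i(p(s))|\ge\nu^C$.

Lemma~\ref{lem:newton}(i) now gives a point $\widehat\zeta(s)\in Z$ with
\[
\widehat\zeta_i(s)=u_k+\kappa s,\qquad\|\widehat\zeta(s)-p(s)\|\le\nu^{-C}\eta,\qquad c_i(\widehat\zeta(s))\ne0 .
\]
It is the only zero with this $i$th coordinate within the much larger distance $\nu^C$ of $p(s)$. This uniqueness implies that $\widehat\zeta$ is continuous. It also implies $\widehat\zeta(s^*)=z_k^*$, because $\|p(s^*)-z_k^*\|\le\nu^{-C}\eta^{1/5}$. The sign of $c_i$ is constant along $\widehat\zeta$, so increasing $s$ is the positive direction. Since $s^*<h/2$, the point $z_{k+1}^*=\widehat\zeta(h)$ lies on $\Gamma$ after $z_k^*$. Finally, $\lambda_{k+1}^*\ge\lambda_k^*/2$ and
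\[
\|z_{k+1}-z_{k+1}^*\|\le\nu^{-C}\eta\le\eta_k^{1/2}\le\eta_{k+1}^{1/4}.
\]
This completes the induction.

\emph{Step 4: counting the steps.} Fix $k\ge1$ and put $t=\min_{j<k}\lambda_j^*/4$. Let $h_j$ and $\kappa_j$ be the length and sign used in step $j$. By \eqref{eq:hlow} there is a constant $C_1$ such that
\[
h_j\ge\Delta(u_j)/C\quad(j<k),\qquad\text{where }\Delta(u)=\min\{1,\dist(u,S)\}+t^{C_1}.
\]
Let $I_j=\{u_j+\kappa_js:h_j/2\le s\le h_j\}\subset[-2,2]$. The function $\Delta$ is $1$-Lipschitz, so $\Delta\le Ch_j$ on $I_j$, and $\int_{I_j}du/\Delta(u)\ge1/C$. The corresponding arcs $\widehat\zeta([h_j/2,h_j])$ are pairwise disjoint, because $\Gamma$ is simple. By Lemma~\ref{lem:prep}(i), each $u$ therefore belongs to at most $(N+1)D$ of the intervals $I_j$. Since $S$ has at most $D$ points,
\[
k\le C\int_{-2}^2\frac{du}{\Delta(u)}\le C\log\frac1t .
\]
This proves the bound on $\min_{j<k}\lambda_j$. The ordered points $z_k^*$ thus leave every compact part of $\Gamma$, so $\lambda_k\to0$.
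\end{proof}

The last lemma shows that the jumps eventually take over.

\begin{lemma}\label{lem:jump}
After increasing $K_0$, independently of $A$ and $\Xi$, the following holds for $K\ge K_0$. Let $q$ be as in Lemma~\ref{lem:curve}. For all sufficiently large $k$, every jump in the sequence of jumps with parameter $q$ started from $z_k$ is accepted.
\end{lemma}

\begin{proof}
Here the implied constants, and the meaning of small $\lambda$, may depend on $A$, $\Xi$ and $K$. Consider the condition
\begin{equation}\label{eq:jump}
\|X-x(\lambda)\|\le\lambda^{K/5}.
\end{equation}
By \eqref{eq:inv} and Lemma~\ref{lem:curve}, $\|X_k-x(\lambda_k)\|\le(1+2/\lambda_k)\lambda_k^{K/4}$ for large $k$. So if $K\ge40$, then $z_k$ satisfies \eqref{eq:jump} for large $k$.

Suppose that \eqref{eq:jump} holds and $\lambda$ is small. Then $\|X-x(t_j^q)\|\le\lambda^{K/5}+O(\lambda^K)\le\lambda^{K/6}$. If $K$ is large compared with $NL$, Lemmas \ref{lem:curve} and \ref{lem:newton}(ii) show that each Newton step replaces the error $e$ by at most $e^{3/2}$. Hence $\|X^{(j)}-x(t_j^q)\|\le\lambda^{2Km}$.

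At the point $t^2$, the Lagrange basis polynomials for the nodes $t_j$ have modulus at most $2^m\lambda^{-Km}$. The function $s\mapsto x(s^q)$ is analytic at $0$, so its interpolation error at $t^2$ is $O(t^{m+1})=O(\lambda^K)$. Altogether,
\[
\|X^+-x(\lambda^2)\|=O(\lambda^K).
\]
For small $\lambda$ it follows that $(X^+,\lambda^2)$ again satisfies \eqref{eq:jump}, that $\|H(X^+,\lambda^2)\|\le\lambda^4$, and that $\|X^+-X\|=O(t)\le\sqrt t$. All points involved are within $5r+o(1)$ of $A$. So the jump is accepted, and the argument repeats with $\lambda^2$ in place of $\lambda$.
\end{proof}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $\M_1$ and $\M_2$ be real analytic manifolds in $\R^N$, and let $A_0$ be any point of $\M=\M_1\cap\M_2$. For every sufficiently small $r>0$ and every $\delta\in(0,1)$ there is $K_0$, and for every integer $K\ge K_0$ there is a constant $C$, with the following property. For each $A$ with $\|A-A_0\|\le r$, with probability at least $1-\delta$, Algorithm~\ref{alg} in exact arithmetic is well defined and its output $\widehat X_n$ after $n$ evaluations of $\pi_1\circ\pi_2$ satisfies:
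\begin{enumerate}[(i)]
\item $\widehat X_n$ converges to a point $X_\infty\in\M$ with $\|X_\infty-A_0\|\le2\|A-A_0\|$;
\item $\dist(\widehat X_n,\M)\le Ce^{-\sqrt n/C}$ for all $n$;
\item if $A_0$ is regular, in particular if it is nontangential, then $X_\infty=\pi(A)$ and $\|\widehat X_n-\pi(A)\|\le Ce^{-\sqrt n/C}$ for all $n$;
\item there are $b>1$ and $n_0$, which may depend on $A$ and $\Xi$, such that $\|\widehat X_n-X_\infty\|\le\exp(-b^n)$ for all $n\ge n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event \eqref{eq:good}. Constants may now depend on $K$. Every recorded point is admissible, by Lemma~\ref{lem:count} and the acceptance rule.

Let $t>0$ be small and put $T=\log(1/t)$. We count the evaluations made before a point with $\lambda\le t$ is recorded. By Lemma~\ref{lem:count}, only $O(T)$ values of $k$ occur, and each long step costs $O(T)$ evaluations. For each of these $k$ we have $q=O(\log T)$, and one jump costs $O(q\log(2q))$ evaluations. Each accepted jump squares a value $\lambda\le1/4$, so $O(\log T)$ jumps are attempted for each $k$ before either one is rejected or the target is reached. The total is $O(T^2)$, uniformly in $A$ and $\Xi$. Hence the smallest recorded $\lambda$ after $n$ evaluations is at most $Ce^{-\sqrt n/C}$. Lemma~\ref{lem:holder} gives (ii) and the estimate in (iii).

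Every positive integer occurs as $q$ for infinitely many $k$. So by Lemma~\ref{lem:jump}, the algorithm eventually enters a loop of jumps that never ends. Let $q$ be the parameter of this loop, which need not be the integer of Lemma~\ref{lem:curve}. Let $(W_j,\mu_j)$, $j\ge0$, be the points of the loop. The acceptance rule gives
\[
\mu_j\le4^{-2^j},\qquad\|W_{j+1}-W_j\|\le\mu_j^{1/(2q)}\le2^{-2^j/q}.
\]
So $W_j$ converges to a point $X_\infty$, and $\|W_j-X_\infty\|\le2\cdot2^{-2^j/q}$ for large $j$. Eventually the output is the latest $W_j$, and each jump costs a bounded number of evaluations. This proves convergence and (iv).

By Lemma~\ref{lem:loc}(ii), $X_\infty\in\M$. By \eqref{eq:a} and Lemma~\ref{lem:loc}(i), $\|W_j-A_0\|\le2\|A-A_0\|+4\mu_j$, which gives (i). In the regular case, the estimate in (iii) shows that $X_\infty=\pi(A)$.
\end{proof}

\section{Examples}\label{sec:ex}

The two examples below are treated exactly. We report no numerical experiments.

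\subsection{Low Rank Toeplitz Approximation}\label{sec:toep}

Let $m\ge2$. In the space of $m\times m$ matrices with the Frobenius norm, let $\M_1$ consist of the matrices of rank $m-1$, and let $\M_2$ consist of the upper triangular Toeplitz matrices. Let $A_0$ be the nilpotent Jordan block, and write $s(Y)$ for the diagonal entry of $Y\in\M_2$. Near $A_0$, the intersection $\M$ is the hyperplane $s=0$ of $\M_2$. Since $\det Y=s^m$ and the smallest singular value is separated from the others,
\[
f(Y)=\tfrac12\sigma_{\min}(Y)^2=s^{2m}u(Y),\qquad u\text{ analytic and positive}.
\]
So the manifolds have contact of order $m$ all along $\M$, and no point near $A_0$ is nontangential.

On $\M_2$, the classical method is $Y_{k+1}=Y_k-\grad f(Y_k)$. Thus
\[
s_{k+1}=s_k-2u(Y_k)s_k^{2m-1}(1+O(s_k)),
\]
while the other entries change by $O(s_k^{2m})=O(|s_{k+1}-s_k|)$. Iterates started near $A_0$ with $s_0\ne0$ therefore stay near $A_0$, and the increments of $s_k^{-(2m-2)}$ lie between two positive constants. Hence $\dist(Y_k,\M)$ has exact order $k^{-1/(2m-2)}$. Accuracy $\epsilon$ requires on the order of $\epsilon^{-(2m-2)}$ projections.

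On the other hand, $\grad f=s^{2m-1}(2mu\grad s+s\grad u)$, whose direction tends to the normal direction of $\M$ in $\M_2$. So $A_0$ is regular. For every $m$, Theorem~\ref{thm:main} yields $\pi(A)$ to accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ projections uniformly in $A$, and with $O(\log\log(1/\epsilon))$ projections for fixed $A$ and $\Xi$.

\subsection{Smooth Manifolds}

At nontangential points, $C^2$ smoothness suffices for linear convergence \cite{AC,SN}. At tangential points, even $C^\infty$ smoothness does not suffice for any method.

\begin{proposition}\label{prop:smooth}
Consider a randomized algorithm that accesses two curves in $\R^2$ only through the projections of points of the strip $\R\times[-1,1]$ and the tangent lines at the projected points. There are two $C^\infty$ curves, meeting in a single point and having unique projections in the strip, with the following property. For every rational starting point and all rational parameters, the output after $n$ queries almost surely satisfies $\dist(\widehat X_n,\M)>n^{-2}$ for infinitely many $n$.
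\end{proposition}

\begin{proof}
Put $\ell_j=2^{-10^j}$ and $I_0=[0,\ell_0]$. Given $I_j$, divide its middle half into closed intervals of length $\ell_{j+1}$, and choose $I_{j+1}$ uniformly among them. Let $\chi_j$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ outside $I_j$ and to $0$ on its middle half. Put
\[
g=\epsilon_0\sum_{j\ge0}\ell_j^{\,j+2}\chi_j ,
\]
where $\epsilon_0>0$ is so small that the $C^2$ norms of the terms sum to at most $1/10$. The series converges with all derivatives, and $g$ vanishes only at the common point of the $I_j$. Let $\M_1$ be the graph of $g$ and let $\M_2$ be the horizontal axis. For $|v|\le1$, the squared distance from $(u,v)$ to $(w,g(w))$ is strictly convex in $w$. So the projection is unique and is determined by the first order condition.

Let $g_j$ be obtained from $g$ by replacing $\chi_l$ with $1$ for all $l>j$. It has the same convexity property, depends only on $I_0,\dots,I_j$, and equals $g$ outside $I_{j+1}$. Fix the input, and condition on these intervals and on the random choices of the algorithm. Run the algorithm on the graph of $g_j$ for $n=\ell_{j+1}^{-1/2}$ queries. This produces $n$ projected points and one output.

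The probability that $I_{j+1}$ comes within $\ell_{j+1}$ of one of their abscissas is $O(n\ell_{j+1}/\ell_j)=O(\ell_{j+1}^{2/5})$. If this does not happen, the run on the graph of $g$ is identical, and its output is farther than $\ell_{j+1}=n^{-2}$ from $\M$. By the Borel--Cantelli lemma, almost surely this is the case for all large $j$. There are only countably many inputs, so Fubini's theorem gives one function $g$ that works for all of them.
\end{proof}

\section{Conclusion}\label{sec:clu}

For real analytic manifolds, a positive angle is not needed for fast local convergence. With suitable parameters and with high probability, extrapolating anchored alternating projections gives a uniform $O(\log^2(1/\epsilon))$ bound on the number of projections, and eventual R-quadratic convergence, near every intersection point. Near every regular point the limit is the optimal solution. The theorem covers the fixed rank manifold paired with any affine constraint, including the pure quaternion problem of \cite{SN}. It does not cover the nonnegative orthant, which has boundary points.

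Several questions remain open. We do not know whether the uniform bound can be reduced to $O(\log(1/\epsilon))$ by a method using only comparable linear algebra. Explicit values of $r$ and $K$ for matrix manifolds would be useful. Finally, our closely spaced interpolation nodes were chosen to simplify the analysis in exact arithmetic, and a version suited to fixed precision remains to be developed.

\end{document}
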